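# Necessary and Sufficient Sampling for Roadmaps of Local Controllers

Claude

*Autonomous unpublished manuscript*

## Abstract

A roadmap planner samples milestones, links them with local controllers, and searches the resulting graph for a path that is cheap and likely to succeed. Existing bounds on the number of milestones rely on sufficient conditions such as clearance or expansiveness. We determine this number, up to a polylogarithmic factor, for every planning problem and every confidence level, with no geometric assumptions. Call a family of sets of milestones an *obstruction* if every acceptable path contains one of its members. Let $\Lambda(n)$ be the smallest expected number of members that an obstruction can have among $n$ samples. We prove that the probability of finding no acceptable path lies between $e^{-\Lambda(n)}$ and, essentially, $e^{-\Lambda(n/O(\log^3 n))}$. The proof applies to any monotone property of a random sample. It extends the Kahn–Kalai theorem of Park and Pham, with a larger logarithmic loss, from the median to the entire tail. We also show that $\Lambda$ governs how many milestones a roadmap can afford to lose, and that a quantile Bellman equation decides when polynomially many milestones suffice for a reliable path.

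## 1 Introduction

Planning in a continuous, high dimensional space is rarely feasible by discretization. It is often easy, however, to build a controller that moves a robot between nearby configurations. Probabilistic roadmaps [13] turn such a controller into a global planner by sampling intermediate configurations, called *milestones*. Guestrin and Ormoneit [6] extended this method to controllers that may fail. They proposed minimizing the cost of a path subject to a lower bound on its probability of success, and asked how many milestones are needed to obtain a reliable path.

This question has mostly been answered by sufficient conditions. Guestrin and Ormoneit adapt the *expansive spaces* of Hsu, Latombe and Motwani [8]. Their bound gives a path with some guaranteed success probability, but does not address its cost. Other analyses assume a path with positive clearance [12, 11, 19], and Tsao, Solovey and Pavone [21] give upper and lower bounds for the worst problem of a given clearance. Ladd and Kavraki [14] remove the geometry and obtain an upper bound from a chain of sets that the sample must hit. None of these results says how many milestones a given problem actually requires.

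In this paper, we show that there is essentially one reason for a roadmap to fail. Every acceptable path may need a milestone in a narrow passage, or two milestones that are well aligned, or some larger arrangement. If the expected number of such arrangements in the sample is $\Lambda$, then the sample contains none with probability at least $e^{-\Lambda}$. Our main theorem is the converse. At the price of a polylogarithmic factor in the number of samples, the best argument of this kind is tight.

The closest results come from the study of random subsets of a finite set. Park and Pham [18], building on [2, 5], proved the conjecture of Kahn and Kalai [10]. It says that an argument of this kind locates the point where the failure probability is $1/2$, up to a factor logarithmic in the size of the sets sought. Bell [3] obtained the best worst-case dependence on the failure probability $\gamma$, which is linear in $\ln(1/\gamma)$. For moderate $\gamma$, these theorems have a smaller logarithmic loss than ours. They do not determine the tail, and for a particular problem the linear dependence can overestimate the number of milestones by a polynomial factor (Section 4). Janson's inequality [9] does give exponential bounds, but needs a second moment computation. Campos and Samotij [4] obtain an exponential bound in terms of obstructions, with a loss polynomial in the size of the sets, which here is the number of hops. To our knowledge, no bound with polylogarithmic loss was known.

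The tail is what matters for robustness. A roadmap that must serve exponentially many queries or obstacle placements needs an exponentially small failure probability for each. We will also see that the same exponent measures how many milestones can turn out to be unusable before the last acceptable path disappears.

## 2 Motion planning with sampled milestones

We first describe the model. Section 2.1 defines obstructions, Section 2.2 states the main result, and Section 2.3 proves it.

**Motion planning problem:** The free space $\mathcal F$ is a standard Borel space with an atomless sampling distribution $\mu$. We are given a start $x^S$ and a goal $x^G$.

**Local controllers:** Steering from $x$ to $y$ succeeds with probability $p(x,y)$ and costs $c(x,y)$. These functions are measurable and otherwise arbitrary. In particular, they need not be symmetric or continuous. A path from $x^S$ to $x^G$ through distinct milestones is *acceptable* if its total cost is at most $c_{max}$ and the product of its success probabilities is at least $p_{min}$. We assume that the direct hop is not acceptable.

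Let $\mathcal H$ be the family of finite sets of milestones that can be ordered into an acceptable path. In this section, we only use that $\mathcal H$ is a measurable family of nonempty finite sets. Any other test of acceptability can therefore be substituted, such as the true collision probability when one uncertain obstacle threatens several hops.

**Roadmaps:** The planner proceeds as follows:

1. Draw a Poisson number of independent milestones from $\mu$, with mean $n$. Call this set $X_n$.
2. Evaluate the local controller between all pairs of points, including $x^S$ and $x^G$.
3. Search the resulting graph for an acceptable path.

A finite set *succeeds* if it contains a member of $\mathcal H$, and *fails* otherwise. Write

$$f(n)=\Pr(X_n\text{ fails}),\qquad M(n)=-\ln f(n).$$

Any planner that takes its milestones from $X_n$ fails with probability at least $f(n)$, whatever its connection strategy.

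The Poisson count is only a convenience. If $\bar f(n)$ is the failure probability with exactly $n$ milestones, then monotonicity and standard Poisson estimates give $f(4n)-e^{-n}\le \bar f(n)\le 2f(n)$.

### 2.1 Obstructions

For a measurable family $\mathcal G$ of nonempty finite sets, let $\mathcal G_t\subseteq\mathcal F^t$ consist of the orderings of its members of size $t$. The *weight* of $\mathcal G$ is the expected number of its members contained in $X_n$:

$$w_n(\mathcal G)=\sum_{t\ge1}\frac{n^t}{t!}\,\mu^t(\mathcal G_t).$$

**Definition 2.1** *The family $\mathcal G$ is an obstruction for $\mathcal H$ if every member of $\mathcal H$ contains a member of $\mathcal G$.*

**Definition 2.2** *$\Lambda(n)$ is the infimum of $w_n(\mathcal G)$ over all obstructions $\mathcal G$ for $\mathcal H$.*

These are continuous versions of the covers used in [10, 20]. Intuitively, $\Lambda(n)$ is the budget an adversary needs to rule out every acceptable path. Forbidding a region of measure $a$ costs $na$, forbidding a set of unordered pairs of measure $b$ costs $n^2b/2$, and so on.

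The singletons form an obstruction, so $\Lambda(n)\le n$. Since members are nonempty,

$$\Lambda(an)\ge a\Lambda(n)\quad\text{for }a\ge1. \tag{1}$$

### 2.2 The number of milestones

**Theorem 2.3** *There is an absolute constant $C$ such that, for every planning problem and every $n\ge55$,*

$$\exp\big(-\Lambda(n)\big)\;\le\; f(n)\;\le\;\exp\left(\frac1n-\Lambda\Big(\frac{n}{C\ln^3 n}\Big)\right).$$

*The first inequality holds for all $n>0$.*

No bound on the dimension or on the number of hops is required. To express the result as a sample size, let

$$N(\gamma)=\inf\{n: f(n)\le\gamma\},\qquad K(\gamma)=\inf\{n:\Lambda(n)\ge\ln(1/\gamma)\}.$$

**Corollary 2.4** *There is an absolute constant $C'$ such that, for every planning problem and every $\gamma\in(0,1/2]$,*

$$K(\gamma)\le N(\gamma)\le C'K(\gamma)\ln^3\big(K(\gamma)+2\big).$$

**Proof:** Write $K=K(\gamma)$. If $n<K$, then $f(n)\ge e^{-\Lambda(n)}>\gamma$.

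For the upper bound, assume that $K$ is finite, and note that $K\ge\ln2$. For large enough $C'$, the number $n=C'K\ln^3(K+2)$ satisfies $n\ge55$ and $n/(C\ln^3n)\ge4K$. By (1), $\Lambda(4K)\ge2\Lambda(2K)\ge2\ln(1/\gamma)$. Hence $M(n)\ge2\ln(1/\gamma)-1/n\ge\ln(1/\gamma)$. ∎

Under model uncertainty, some milestones may prove unusable after the roadmap has been built. Let $\tau(Y)$ be the smallest number of points whose removal makes $Y$ fail.

**Corollary 2.5** *Let $n\ge55$ and $\lambda=\Lambda(n/(C\ln^3n))$. Then*

$$E\,\tau(X_n)\le\Lambda(n)\qquad\text{and}\qquad\Pr\big(\tau(X_{2n})\le\lambda\big)\le e^{1/n}(2/e)^{\lambda}.$$

**Proof:** Given an obstruction, remove one point from each of its members in $X_n$. What remains fails, which proves the first claim.

For the second, we use the thinning argument of [1]. Deleting each point of $X_{2n}$ independently with probability $1/2$ produces a copy of $X_n$. If $\tau(X_{2n})\le\lambda$, this copy fails with conditional probability at least $2^{-\lambda}$. Thus $\Pr(\tau(X_{2n})\le\lambda)\le2^\lambda f(n)$, and Theorem 2.3 applies. ∎

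The theorem also covers random subsets of a finite set $V$ in which each element is kept with probability $1-e^{-a}$. Represent each element by a cell of measure $1/|V|$ and take $n=a|V|$. Choosing one random representative per cell converts a continuous obstruction into a finite one of no greater expected weight. So, if $n\ge55$, every family of nonempty subsets of $V$ has an obstruction $\mathcal G$ with

$$\Pr(\text{failure})\le\exp\Big(\frac1n-\sum_{T\in\mathcal G}\Big(\frac{a}{C\ln^3n}\Big)^{|T|}\Big).$$

### 2.3 Theoretical analysis

We use three standard facts about Poisson samples [15].

- *Mecke's formula.* For measurable $g\ge0$,
$$E\sum_{T\subseteq X_u,\ |T|=t}g(X_u\setminus T,\,T)=\frac{u^t}{t!}\int E\,g(X_u,T)\,d\mu^t(T). \tag{2}$$
- *Russo's formula.* With $B(Y)=\{x:Y\cup\{x\}\text{ succeeds}\}$,
$$M'(u)=E\big[\mu(B(X_u))\mid X_u\text{ fails}\big]. \tag{3}$$
- *Harris's inequality.* A bounded increasing function and a bounded decreasing function of $X_u$ have nonpositive covariance.

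We also use the superadditivity of relative entropy. The relative entropy of a joint law with respect to a product measure is at least the sum of the relative entropies of its marginals.

Subscripts on $M$ and $\Lambda$ indicate the family under consideration.

**Proof of the lower bound in Theorem 2.3:** Let $\mathcal G$ be an obstruction. A sample that contains no member of $\mathcal G$ fails, so $M_{\mathcal H}\le M_{\mathcal G}$.

Let $B^+(Y)$ be the set of $x$ such that some member of $\mathcal G$ inside $Y\cup\{x\}$ contains $x$. This set increases with $Y$. When $Y$ contains no member of $\mathcal G$, it equals the set $B(Y)$ defined for the family $\mathcal G$. By (3), Harris's inequality and (2),

$$M_{\mathcal G}'(u)\le E\,\mu(B^+(X_u))\le\sum_{t\ge1}\frac{u^{t-1}}{(t-1)!}\mu^t(\mathcal G_t)=\frac{d}{du}w_u(\mathcal G).$$

Integrating gives $M_{\mathcal G}(n)\le w_n(\mathcal G)$. ∎

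For the upper bound, we must construct a light obstruction from the sole knowledge that failure is not too unlikely. We start from the minimal fragments of Park and Pham [18].

Call a family *$L$-bounded* if its members have at most $L$ points. For a failing set $Y$, let $\mathcal C(Y)$ be the family of *minimal completions* of $Y$. These are the inclusion-minimal sets $T$ such that $Y\cup T$ succeeds. If $Y$ succeeds, put $\mathcal C(Y)=\emptyset$. We will use two observations.

- **(A)** If $Y$ fails, then $\mathcal C(Y)$ is an obstruction for $\mathcal H$. It is $L$-bounded if $\mathcal H$ is.
- **(B)** If $T\in\mathcal C(Y)$, then $T$ is contained in every member of $\mathcal H$ that lies inside $Y\cup T$. Indeed, removing any one point of $T$ from $Y\cup T$ leaves a failing set.

The first lemma deals with short paths.

**Lemma 2.6** *If $\mathcal H$ is $L$-bounded and $q\le v/(6L)$, then $\Lambda(q)\le M(v)$.*

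**Proof:** By the mean value theorem, there is $u\in[v/2,v]$ with $M'(u)\le2M(v)/v$.

For a succeeding set $Z$, let $P(Z)$ be the set of $y\in Z$ such that $Z\setminus\{y\}$ fails. For a failing set, put $P(Z)=\emptyset$. Then $|P(Z)|\le L$. A set $T\subseteq Z$ belongs to $\mathcal C(Z\setminus T)$ exactly when it is a nonempty subset of $P(Z)$. Applying (2) to each size $t$ gives

$$E\,w_q(\mathcal C(X_u))=E\big[(1+q/u)^{|P(X_u)|}-1\big]\le\frac qu\,e^{qL/u}\,E|P(X_u)|.$$

By (2) with $t=1$ and (3), $E|P(X_u)|=uf(u)M'(u)$. Since $qL/u\le1/3$,

$$E\big[w_q(\mathcal C(X_u))\mid X_u\text{ fails}\big]\le e^{1/3}qM'(u)\le M(v).$$

The claim follows from (A). ∎

Long paths have to be shortened first. Park and Pham do this by revealing a slice of the sample. They show that its large completions have small weight, and continue with its small completions.

Here failure may be exponentially rare, and a typical slice can destroy the chance of failing later. We could condition the slice on eventual failure, but this distorts its law too much for their counting argument. We use two devices to get around this. First, we bias the slice by only a small *power* of its chance of eventual failure. Second, we treat any set that lowers this chance drastically as if it were a completion.

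Fix $n\ge55$ and put

$$\ell=\ln n\ge4,\qquad m=\lceil4\ell^3\rceil,\qquad c_0=(4e^8)^{-2},\qquad q=\frac{c_0n}{2m}.$$

**Lemma 2.7** *Let $\mathcal H$ be $L$-bounded for an integer $L\ge\ell$, and let $v\in[n/2,n]$. Put $s=L-\lceil L/\ell\rceil$. There are a family $\mathcal G$ and an $s$-bounded family $\mathcal H'$ such that $\mathcal G\cup\mathcal H'$ is an obstruction for $\mathcal H$, and*

$$w_q(\mathcal G)+M_{\mathcal H'}\Big(v-\frac vm\Big)\le\Big(1+\frac\ell m\Big)M_{\mathcal H}(v)+4n^{-4}.$$

**Proof:** Write $M=M_{\mathcal H}(v)$, $u=v/m$ and $j=L-s$. Then $j\le2L/\ell$, $s\ge L/2$ and $q/u\le c_0$. Define

$$h(W)=\Pr(W\cup X_{v-u}\text{ fails}).$$

If $W$ succeeds, then $h(W)=0$. Otherwise $h(W)\ge e^{-n}$, since $X_{v-u}$ may be empty. Also, $E\,h(X_u)=e^{-M}$.

Let $\pi$ be the law with density $h^{1/\ell}/z$ with respect to the law of $X_u$, where $z=E\,h(X_u)^{1/\ell}$. It is supported on failing sets. For a failing set $W$, define:

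- $\mathcal H'(W)$, the family of nonempty sets $U$ with $|U|\le s$ and $h(W\cup U)\le n^{-2L}h(W)$;
- $\mathcal G(W)$, the family of sets in $\mathcal C(W)$ that contain no member of $\mathcal H'(W)$.

By (A), their union is an obstruction for $\mathcal H$. We will show that a draw $W\sim\pi$ satisfies the required inequality in expectation.

*Step 1: the biased slice preserves the chance of failure.* We claim that

$$E_\pi[-\ln h(W)]\le(1+\ell/m)M. \tag{4}$$

This estimate is in the spirit of reverse hypercontractivity [17].

Take $m$ independent copies of $X_u$ and condition on the failure of their union. The conditioned law has relative entropy $M$ with respect to the product law. Each of its marginals is the law $\nu$ with density $e^Mh$ with respect to the law of $X_u$. Let $\Delta=M+E_\nu\ln h$ be the relative entropy of this marginal. Superadditivity gives $0\le \Delta\le M/m$.

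We have $z=e^{-M}E_\nu[h^{1/\ell-1}]$, so Jensen's inequality gives

$$\ln z\ge-M+(1-1/\ell)(M-\Delta)\ge-M/\ell-M/m.$$

By Jensen's inequality again,

$$E_\pi[-\ln h^{1/\ell}]\le\ln E_\pi[h^{-1/\ell}]\le-\ln z.$$

Multiplying by $\ell$ proves (4).

*Step 2: the sets in $\mathcal H'(W)$ are easy to avoid.* Fix a failing set $W$ and let $X=X_{v-u}$. By a union bound and (2), the probability that $W\cup X$ fails while $X$ contains a member of $\mathcal H'(W)$ is at most

$$\sum_{t=1}^s\frac{n^t}{t!}\int\mathbf 1\{U\in\mathcal H'(W)\}\,h(W\cup U)\,d\mu^t(U)\le2n^L\cdot n^{-2L}h(W)\le2n^{-4}h(W).$$

Hence $X$ contains no member of $\mathcal H'(W)$ with probability at least $(1-2n^{-4})h(W)$. Therefore

$$M_{\mathcal H'(W)}(v-u)\le-\ln h(W)+3n^{-4}. \tag{5}$$

*Step 3: the family $\mathcal G(W)$ is light.* A completion of $W$ with at most $s$ points belongs to $\mathcal H'(W)$, because it brings $h$ to zero. So every $T\in\mathcal G(W)$ has size $s+i$ for some $1\le i\le j$.

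Split an ordering of $T$ into its first $s$ points $U$ and its last $i$ points $J$. Since $U\notin\mathcal H'(W)$,

$$h(W)^{1/\ell}\le\big(n^{2L}h(W\cup U)\big)^{1/\ell}=e^{2L}\,h(W\cup U)^{1/\ell}.$$

The contribution of the sets of size $s+i$ to $E_\pi\,w_q(\mathcal G(W))$ is therefore at most

$$\frac{e^{2L}q^{s+i}}{(s+i)!\,z}\iint E\Big[h(X_u\cup U)^{1/\ell}\,\mathbf 1\{U\cup J\in\mathcal C(X_u)\}\Big]\,d\mu^s(U)\,d\mu^i(J).$$

Apply (2) to $U$, keeping $J$ fixed. The expression becomes

$$\frac{e^{2L}q^{s+i}\,s!}{(s+i)!\,u^s}\int E_\pi\Big[\#\big\{U\subseteq W:\ |U|=s,\ U\cup J\in\mathcal C(W\setminus U)\big\}\Big]\,d\mu^i(J).$$

If the count is nonzero, then $W\cup J$ contains a member of $\mathcal H$. By (B), every set $U$ being counted lies inside this member. The count is thus at most $2^L$, and the contribution is at most $(2e^2)^Lq^i(q/u)^s$.

Now $q^i\le n^j\le e^{2L}$, and there are $j\le2^L$ values of $i$. Consequently,

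$$E_\pi\,w_q(\mathcal G(W))\le(4e^4)^Lc_0^{L/2}=e^{-4L}\le n^{-4}. \tag{6}$$

Combining (4), (5) and (6), some $W$ satisfies the inequality of the lemma. ∎

**Proof of the upper bound in Theorem 2.3:** Let $L_0=\lceil n\rceil$, and let $\mathcal H_0$ consist of the members of $\mathcal H$ with at most $L_0$ points. Then $M_{\mathcal H_0}(n)\le M(n)$. The larger members are obstructed by the family of all sets of size $L_0$, whose weight at rate $q$ is

$$q^{L_0}/L_0!\le(eq/n)^{L_0}\le2^{-n}.$$

Put $v_0=n$. As long as $L_i\ge\ell$, apply Lemma 2.7 to $(\mathcal H_i,L_i,v_i)$. This produces a family $\mathcal G_i$ and an $L_{i+1}$-bounded family $\mathcal H_{i+1}$, with $L_{i+1}\le(1-1/\ell)L_i$. Set $v_{i+1}=(1-1/m)v_i$.

After $\lfloor\ell^2\rfloor$ steps, the size bound would be at most $2e^{1/\ell}<\ell$. The process therefore stops after $r\le\ell^2$ steps. Throughout, $v_i\ge n(1-\ell^2/m)\ge n/2$, as the lemma requires.

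Let

$$\Psi_i=\sum_{a<i}w_q(\mathcal G_a)+M_{\mathcal H_i}(v_i).$$

Lemma 2.7 gives $\Psi_{i+1}\le(1+\ell/m)\Psi_i+4n^{-4}$. Since $\ell^3/m\le1/4$,

$$\Psi_r\le e^{1/4}\big(M(n)+4\ell^2n^{-4}\big).$$

We have $L_r<\ell$ and $q\le n/(12\ell)\le v_r/(6L_r)$. So Lemma 2.6 gives $\Lambda_{\mathcal H_r}(q)\le M_{\mathcal H_r}(v_r)$.

Any obstruction for $\mathcal H_r$, together with $\mathcal G_0,\dots,\mathcal G_{r-1}$ and the sets of size $L_0$, is an obstruction for $\mathcal H$. Hence $\Lambda(q)\le\Psi_r+2^{-n}$. By (1),

$$\Lambda(q/2)\le\tfrac12\Lambda(q)\le M(n)+4\ell^2n^{-4}+2^{-n}\le M(n)+1/n.$$

Finally, $m\le5\ell^3$, so $q/2\ge n/(C\ell^3)$ with $C=20/c_0$. ∎

In summary, the probabilistic analysis of a roadmap reduces to a deterministic question: can every family of weight less than $\ln(1/\gamma)$ be avoided by some acceptable path?

## 3 A local criterion for the most reliable path

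An obstruction may involve many milestones at once, whereas expansiveness refers only to single hops. In this section, we give a single-hop criterion that is both necessary and sufficient for a polynomial number of milestones. It applies to one additive objective, and is accurate to within a square.

Let $d(x,y)\in[0,\infty]$ be the length of a hop. The choice $d=-\ln p$ corresponds to maximizing the probability of success, and $d=c$ to minimizing cost. Let $D(Y)$ be the length of the shortest path from $x^S$ to $x^G$ with milestones in $Y$. The direct hop is now allowed.

**Definition 3.1** *For $\delta\in(0,1]$ and measurable $\phi:\mathcal F\to[0,\infty]$, let*

$$Q_\delta(\phi)=\inf\{b<\infty:\mu(\phi\le b)\ge\delta\},$$

*with $\inf\emptyset=\infty$. The $\delta$-robust value $V_\delta$ is the decreasing limit of*

$$V^0(x)=d(x,x^G),\qquad V^{t+1}(x)=\min\big\{V^t(x),\ Q_\delta\big(d(x,\cdot)+V^t\big)\big\}.$$

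This is value iteration in which the best next milestone is replaced by the one at the $\delta$-quantile. It can be viewed as a form of preimage backchaining [16] that only accepts subgoals of measure at least $\delta$.

**Theorem 3.2** *For every planning problem, every $n>0$ and every $\delta\in(0,1]$,*

$$\Pr\big(D(X_n)<V_\delta(x^S)\big)\le\delta(n+n^2),\qquad\Pr\big(D(X_n)>V_\delta(x^S)\big)\le(n+1)e^{-\delta n}.$$

**Proof:** Write $V=V_\delta$. Call a hop to a milestone *improving* if $d(x,y)+V(y)<V(x)$.

For fixed $x$, the set of such $y$ is the increasing union of the sets $\{d(x,\cdot)+V^t\le b\}$, over all $t$ and all $b<V(x)$. Each of these sets has measure less than $\delta$, since otherwise $V^{t+1}(x)\le b$. By (2), the roadmap contains at most $\delta(n+n^2)$ improving hops in expectation. Because $V\le d(\cdot,x^G)$, a path with no improving hop has length at least $V(x^S)$. This proves the first inequality.

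For the second, we may assume that $V(x^S)<\infty$. Suppose first that $d>0$ everywhere. If $V(x)<d(x,x^G)$, we claim that

$$A(x)=\{y:d(x,y)+V(y)\le V(x)\}$$

has measure at least $\delta$. For large $t$, the value $V^t(x)$ equals a finite quantile $Q_\delta(d(x,\cdot)+V^{t'})$ with $t'<t$. Hence the set $\{d(x,\cdot)+V\le V^t(x)\}$ has measure at least $\delta$. These sets decrease to $A(x)$, which proves the claim.

By (2), except with probability $(n+1)e^{-\delta n}$, every $x\in X_n\cup\{x^S\}$ with $V(x)<d(x,x^G)$ has a milestone in $A(x)$. Follow these milestones from $x^S$. The value decreases strictly and the sample is finite, so we reach a point with $V(x)=d(x,x^G)$. Moving from there to the goal completes a path of length at most $V(x^S)$.

For general $d$, apply this argument to $d+\xi$ with $\xi>0$. The new robust value is at least $V$, and at most $V^t+(t+1)\xi$ for every $t$. It therefore decreases to $V$ as $\xi\downarrow0$, and the bound passes to the limit. ∎

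Thus $O(\delta^{-1}\ln(2/\delta))$ milestones suffice to match $V_\delta(x^S)$, and $\Omega(\delta^{-1/2})$ are needed to beat it. A target success probability $p_{min}$ is attainable with polynomially many milestones if and only if $V_\delta(x^S)\le-\ln p_{min}$ for some inverse polynomial $\delta$.

Expansive spaces are a special case. Count only hops whose success probability exceeds a fixed level, giving them length zero and all other hops infinite length. Suppose that:

- every point reaches a set of measure at least $\varepsilon$;
- the goal is reached from a set of measure at least $\varepsilon$;
- every set of positive measure has a point that reaches at least a fraction $\beta$ of its complement.

Take $\delta=\beta\varepsilon/2$ and $R=\{V_\delta=0\}$, so that $\mu(R)\ge\varepsilon$. A point outside $R$ reaches at most measure $\delta$ of $R$. By the third condition, the complement of $R$ is null. The first condition then gives $V_\delta(x^S)=0$.

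## 4 Examples

In this section, we use three small problems to show what the preceding results can and cannot be improved to. In each, the free space is divided into cells, and only the hops described are possible.

**Passages in series:** A path must visit each of $L$ cells of measure $1/L$ in order. Then $f(n)=1-(1-e^{-n/L})^L$, so $N(1/2)=(1+o(1))L\ln L$.

A path chosen by taking one uniform point from each cell contains a member of $\mathcal G$ with probability at most $w_L(\mathcal G)$. Hence $\Lambda(L)\ge1$ and $K(1/2)\le L$. At least one logarithm in Theorem 2.3 is therefore necessary. Here $V_\delta(x^S)$ is finite exactly when $\delta\le1/L$, so the sufficient sample size from Theorem 3.2 is also attained.

**Corridors in parallel:** There are $k$ corridors, each consisting of two consecutive cells of measure $1/(2k)$. A path needs a milestone in both cells of one corridor. For $n=o(k)$,

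$$M(n)=-k\ln\big(1-(1-e^{-n/2k})^2\big)=(1+o(1))\frac{n^2}{4k}.$$

The pairs lying in the two cells of a common corridor form an obstruction of weight $n^2/(4k)$, which matches this exponent. In contrast, any region that meets all paths has measure at least $1/2$, so obstructions made of single milestones miss the difficulty.

Here $V_\delta(x^S)$ is finite exactly when $\delta\le1/(2k)$, while $N(1/2)=\Theta(\sqrt k)$. The square in Theorem 3.2 is thus unavoidable.

**A risk budget:** A path passes through $2L$ stages. Each stage has a safe cell of measure $1/(4L^2)$ and a risky cell of measure $1/(4L)$. Entering a safe cell always succeeds, and entering a risky cell succeeds with probability $\dot p\in(0,1)$. Costs are zero and $p_{min}=\dot p^L$, so a path is acceptable when it uses at least $L$ safe cells.

The expected number of safe milestones is $n/(2L)$, so Markov's inequality gives $N(1/2)\ge L^2$. At $n=12L^2$, failure requires either $L$ empty safe cells or an empty risky cell. Hence

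$$f(12L^2)\le4^Le^{-3L}+2Le^{-3L}\le e^{-L}.$$

A constant factor in the number of milestones reduces the failure probability from $1/2$ to $e^{-L}$. Amplifying a median bound by repetition would prescribe at least $L^3$ milestones. Counting disjoint paths does not help, since at $n=12L^2$ the largest number of disjoint acceptable paths is at most six in expectation. Corollary 2.4 gives the correct order, up to its polylogarithmic factor.

## 5 Discussion

We characterized the number of milestones needed to combine local controllers into a cheap and reliable path. Up to a polylogarithmic change in the sample size, the failure exponent of a roadmap equals the weight of its lightest obstruction. The same quantity measures its tolerance to lost milestones. For a single additive objective, a quantile Bellman equation gives a coarser criterion that involves only one hop at a time.

These results concern what the roadmap contains. They assume that all pairs are tried and that the controllers are evaluated exactly. Restricting connections to a few nearest neighbors can require more milestones. Extracting the path is a restricted shortest path problem, which is NP-hard but admits an approximation scheme [7].

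The constant $C$ is large and has not been optimized. We also do not know whether the factor $\ln^3n$ can be reduced to the single logarithm that passages in series require. A positive answer would give one statement containing both Theorem 2.3 and, for paths of unrestricted length, the Park–Pham bound.

## References

[1] M. Aizenman, J. T. Chayes, L. Chayes, J. Fröhlich, and L. Russo. On a sharp transition from area law to perimeter law in a system of random surfaces. *Communications in Mathematical Physics*, 92, 1983.

[2] R. Alweiss, S. Lovett, K. Wu, and J. Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics*, 194, 2021.

[3] T. Bell. The Park–Pham theorem with optimal convergence rate. *Electronic Journal of Combinatorics*, 30(2), 2023.

[4] M. Campos and W. Samotij. Towards an optimal hypergraph container lemma. Preprint, 2024.

[5] K. Frankston, J. Kahn, B. Narayanan, and J. Park. Thresholds versus fractional expectation-thresholds. *Annals of Mathematics*, 194, 2021.

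[6] C. Guestrin and D. Ormoneit. Robust combination of local controllers. In *Proc. UAI*, 2001. arXiv:1301.2273.

[7] R. Hassin. Approximation schemes for the restricted shortest path problem. *Mathematics of Operations Research*, 17, 1992.

[8] D. Hsu, J.-C. Latombe, and R. Motwani. Path planning in expansive configuration spaces. *International Journal of Computational Geometry and Applications*, 9, 1999.

[9] S. Janson. Poisson approximation for large deviations. *Random Structures and Algorithms*, 1, 1990.

[10] J. Kahn and G. Kalai. Thresholds and expectation thresholds. *Combinatorics, Probability and Computing*, 16, 2007.

[11] S. Karaman and E. Frazzoli. Sampling-based algorithms for optimal motion planning. *International Journal of Robotics Research*, 30, 2011.

[12] L. Kavraki, M. Kolountzakis, and J.-C. Latombe. Analysis of probabilistic roadmaps for path planning. *IEEE Transactions on Robotics and Automation*, 14, 1998.

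[13] L. Kavraki, P. Švestka, J.-C. Latombe, and M. Overmars. Probabilistic roadmaps for path planning in high-dimensional configuration spaces. *IEEE Transactions on Robotics and Automation*, 12, 1996.

[14] A. Ladd and L. Kavraki. Measure theoretic analysis of probabilistic path planning. *IEEE Transactions on Robotics and Automation*, 20, 2004.

[15] G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[16] T. Lozano-Pérez, M. Mason, and R. Taylor. Automatic synthesis of fine-motion strategies for robots. *International Journal of Robotics Research*, 3, 1984.

[17] E. Mossel, K. Oleszkiewicz, and A. Sen. On reverse hypercontractivity. *Geometric and Functional Analysis*, 23, 2013.

[18] J. Park and H. T. Pham. A proof of the Kahn–Kalai conjecture. *Journal of the American Mathematical Society*, 37, 2024.

[19] S. Shaw, A. Curtis, L. P. Kaelbling, T. Lozano-Pérez, and N. Roy. Towards practical finite sample bounds for motion planning in TAMP. arXiv:2407.17394, 2024.

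[20] M. Talagrand. Are many small sets explicitly small? In *Proc. STOC*, 2010.

[21] M. Tsao, K. Solovey, and M. Pavone. Sample complexity of probabilistic roadmaps via ε-nets. In *Proc. ICRA*, 2020.
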